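\documentclass[12pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{fullpage}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{claim}{Claim}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\fn}{\widehat{f}_n}
\newcommand{\mone}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\title[Fast Convergence on Perfect Classification]{Fast Convergence on Perfect Classification:\\ A Correction and a Short Proof}
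\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wakayama and Imaizumi (2024) state that, for functional data satisfying the Delaigle--Hall condition and an entropy bound, the misclassification error of a regularized kernel classifier decays exponentially in the sample size. We show that the statement is false as printed: with the Gaussian kernel and the logit loss, the error can exceed $1/(16n)$ for every $n$. We then prove the exponential bound under two conditions. The first is that the two classes have disjoint supports, which the original proof assumes implicitly. The second is a tail condition on the loss, which the logit loss satisfies. The proof consists of one comparison of objective values and one binomial tail bound. It uses no empirical process theory, and it covers every sample size and arbitrarily small regularization. Both conditions are sharp: the conclusion fails for every Delaigle--Hall distribution violating the first, and every loss violating the second admits a counterexample with disjoint supports.
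\end{abstract}

\maketitle

\section{Introduction}

Random curves can often be classified with no error at all. \citet{DH12} gave a sufficient condition for this \textit{perfect classification} in terms of means and covariances, now called the Delaigle--Hall condition. It is natural to ask how quickly a classifier learned from $n$ observations approaches zero error.

\citet{WI24}, hereafter WI, studied this question for the regularized empirical risk minimizer $\fn$ in a reproducing kernel Hilbert space (RKHS) $\mH$. Their main theorem states that, under the Delaigle--Hall condition and an entropy bound, the misclassification error $R$ satisfies
\begin{align}
    E\Big[R(\fn)-\inf_{f\in\mH}R(f)\Big]\le 2\exp(-\beta n), \label{eq:goal}
\end{align}
with one $\beta>0$ for a whole range of regularization coefficients $\lambda$. Their proof combines a bump-function argument of \citet{KB05} with a covering bound for RKHS balls, chaining, and peeling.

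This paper gives a much shorter proof of \eqref{eq:goal}. We do not prove the statement exactly as printed, because it is false (Proposition \ref{prop:counter}). The Delaigle--Hall condition makes the two class distributions mutually singular, but their supports may still meet. WI exclude this case within their proof, by taking a Lipschitz constant of a limiting classifier which need not be continuous. We therefore assume that the supports are disjoint. We also impose a tail condition on the loss. This condition is not in WI, but it holds for the logit loss, which is their example.

Under these two conditions, Theorem \ref{thm:main} gives \eqref{eq:goal} for every $n$, with no lower limit on $\lambda$ and no entropy bound. Theorem \ref{thm:necessary} shows that neither condition can be weakened. In particular, for the logit loss, our proof covers every case in which the theorem of WI is true.

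The idea is to compare $\fn$ with a large multiple $tg$ of one fixed separating function $g$. The comparison shows that $\fn$ has slope $O(t)$ and average loss at most $2\ell(t)$. If $\fn$ misclassifies a point, then every observation of the same class in a small ball around it incurs a loss much larger than $\ell(t)$. The ball must then hold at most half of its expected number of observations, which is exponentially unlikely.

The ingredients have precedents. Separating distant classes by a universal kernel and covering them by finitely many small sets goes back to the analysis of support vector machines by \citet{S01}. Comparing the loss at two proportional margins is the device of \citet{RZH03} for proving margin maximization on a fixed sample. The closest argument is that of \citet{CV23}. They use a Lipschitz bound and a minimal mass condition to turn one misclassified point into an excess of population hinge risk, and then control that risk by Rademacher complexity on a fixed RKHS ball. We apply the first of these steps directly to the sample, which makes the second unnecessary. Another approach is to prove concentration around the regularized population minimizer at a fixed $\lambda$ \citep{PRB18,NS19,VMDR22}. The resulting exponent depends on $\lambda$ (it is proportional to $\lambda^2$ in \citealp{NS19}), whereas \eqref{eq:goal} requires one exponent as $\lambda\to0$.

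Section \ref{sec:pre} fixes the setting. Section \ref{sec:main} states the results and contains the whole proof of Theorem \ref{thm:main}. Section \ref{sec:counter} gives the counterexample, and Section \ref{sec:conclusion} concludes. The appendices serve only to justify the change of hypotheses.

\subsection{Notation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $B(x;\delta)$ for the open ball with center $x$ and radius $\delta$. The least number of balls of radius $\varepsilon$ covering $\mX$ is $\mN(\varepsilon,\mX)$. We put $\N=\{1,2,\ldots\}$. In examples, $e_k(s)=\sqrt2\sin(\pi ks)$, $k\in\N$, is the orthonormal sine basis of $L^2[0,1]$.

\section{Preliminary}\label{sec:pre}

\subsection{Problem Setting}
Let $\mX$ be a compact subset of $L^2(\mathcal T)$, where $\mathcal T\subset\R^d$. The observations $(X_i,Y_i)$, $i=1,\ldots,n$, are independent copies of a pair $(X,Y)$ with law $P$ on $\mX\times\{-1,1\}$, and $w=P(Y=-1)\in(0,1)$. For $y=\pm1$, the support of class $y$ is the compact set
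\[
    S_y=\{x\in\mX: P(B(x;\delta)\times\{y\})>0\text{ for all }\delta>0\}.
\]
We have $X\in S_Y$ almost surely. With $\sgn(0)=0$, the misclassification error of $f:\mX\to\R$ is
\[
    R(f)=P(Y\ne\sgn f(X))=P(Yf(X)\le0).
\]

\subsection{Methodology: RKHS Classifier}
Let $\mH$ be an RKHS on $\mX$ with kernel $K$, and put $K_x=K(\cdot,x)$. As in WI, we assume throughout that
\begin{align}
    |f(x)|\le\|f\|_\mH,\qquad |f(x)-f(x')|\le\|f\|_\mH\|x-x'\|\qquad(f\in\mH,\ x,x'\in\mX), \label{eq:rkhs}
\end{align}
and that $K$ is \textit{universal}, meaning that $\mH$ is uniformly dense in $C(\mX)$. The inequalities \eqref{eq:rkhs} are equivalent to $\|K_x\|_\mH\le1$ and $\|K_x-K_{x'}\|_\mH\le\|x-x'\|$. Compactness of $\mX$ is not an extra hypothesis: \eqref{eq:rkhs} and universality make every continuous function on the metric space $\mX$ bounded.

The \textit{loss} $\ell:\R\to\R$ is bounded below and twice differentiable, with $-1\le\ell'<0$ and $0\le\ell''\le1$. For $\lambda>0$, the classifier is
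\begin{align}
    \fn=\argmin_{f\in\mH}L_n(f),\qquad L_n(f)=\frac1n\sum_{i=1}^n\ell(Y_if(X_i))+\lambda\|f\|_\mH^2. \label{eq:erm}
\end{align}
Adding a constant to $\ell$ does not change $\fn$, so we normalize $\inf\ell=0$. Then $\ell$ is positive and decreases to $0$.

WI list two more requirements on the loss. The first, $\ell\ge\mone_{(-\infty,0]}$, can be met by adding a constant. The second, $\ell\le1$, has to be dropped, since no nonconstant convex function on $\R$ satisfies it. In particular, their logit loss $\ell(t)=\log(1+e^{-t})$ does not.

\section{Main Result on Convergence of Misclassification Error}\label{sec:main}

\subsection{Delaigle--Hall Condition and the Original Statement}
Whenever the Delaigle--Hall condition is mentioned, the covariance function of $X$ is taken to be bounded and strictly positive definite, as in WI. Let $\theta_1\ge\theta_2\ge\cdots>0$ be its eigenvalues and $\phi_j$ its orthonormal eigenfunctions. Put $\mu_\pm=E[X\mid Y=\pm1]$, $\mu=\mu_+-\mu_-$, and
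\[
    \psi_M=\sum_{j=1}^M\theta_j^{-1}\langle\mu,\phi_j\rangle\phi_j,\qquad s_M=\langle\mu,\psi_M\rangle=\sum_{j=1}^M\theta_j^{-1}\langle\mu,\phi_j\rangle^2.
\]
The following is Definition 1 of WI, with the ratio inverted.

\begin{definition}[Delaigle--Hall condition]
The law $P$ satisfies the Delaigle--Hall condition if $\mu\neq0$ and $\Var(\langle X,\psi_M\rangle\mid Y=y)/s_M^2\to0$ as $M\to\infty$, for $y=\pm1$.
\end{definition}

\begin{claim}[Theorem 1 of WI]
Suppose that the Delaigle--Hall condition holds, and that $\log\mN(\varepsilon,\mX)\le V\varepsilon^{-\gamma}$ for some $V,\gamma>0$ and all small $\varepsilon$. Then there are $C,\overline\lambda,\beta>0$ such that \eqref{eq:goal} holds whenever
\[
    \max\{(\log n)^{-1/\gamma},\,C\log\log n/n\}\le\lambda\le\overline\lambda.
\]
\end{claim}

WI also assume that balls centered in the support of $X$ have positive probability, which is automatic. Note that each fixed $\lambda\in(0,\overline\lambda]$ lies in the stated range for all large $n$.

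Their proof uses the functions
\[
    f_M^*(x)=\langle x-\mu_+,\psi_M\rangle^2-\langle x-\mu_-,\psi_M\rangle^2,\qquad f^*=\lim_{M\to\infty}f_M^*,\qquad \widetilde f^*=\lim_{M\to\infty}\sgn f_M^*.
\]
It takes a Lipschitz constant of $f^*$ in their Section 3.4, and of $\widetilde f^*$ in their Bernstein-type lemma. Part (c) of the next lemma shows what this presupposes. The lemma is proved in Appendix \ref{app:DH} and is not used for Theorem \ref{thm:main}.

\begin{lemma}\label{lem:DH}
\textup{(a)} The Delaigle--Hall condition holds if and only if $Y$ is a limit in $L^2(P)$ of variables $b+\langle X,h\rangle$ with $b\in\R$ and $h\in L^2(\mathcal T)$.

\textup{(b)} If it holds, then $\inf_{f\in\mH}R(f)=0$.

\textup{(c)} If it holds, and $f^*$ or $\widetilde f^*$ agrees almost surely with a continuous function on $\mX$, then $S_1\cap S_{-1}=\emptyset$.
\end{lemma}

\subsection{Conditions}
Our first condition is thus implied by what the original proof assumes.

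\begin{assumption}[Disjoint Supports]\label{as:sep}
$S_1\cap S_{-1}=\emptyset$.
\end{assumption}

The second says that shrinking a large margin by a bounded factor can multiply the loss by a large factor.

\begin{assumption}[Light Tail]\label{as:tail}
For every sequence $(\varepsilon_k)_{k\in\N}$ of positive numbers there is $m\in\N$ such that each $t\ge m$ satisfies
\[
    \ell(t)\le\varepsilon_k\,\ell(t/k)\quad\text{for some }k\le m.
\]
\end{assumption}

\begin{example}[Logit Loss]
If $\ell(t)/\ell(t/2)\to0$ as $t\to\infty$, then Assumption \ref{as:tail} holds with $k=2$. The logit loss has $\ell(t)/\ell(t/2)\le2e^{-t/2}$ for $t\ge0$. A reader interested only in this loss can take $k=2$ throughout Section \ref{sec:proof}.
\end{example}

\begin{example}[Polynomial Tail]
The loss $\ell(t)=(\sqrt{1+t^2}-t)/2$ satisfies $\ell(t)\ge\ell(t/k)/k$ for $t\ge0$. It violates Assumption \ref{as:tail}, as the choice $\varepsilon_k=1/(2k)$ shows.
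\end{example}

\subsection{Convergence Result}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:sep} and \ref{as:tail}, there are $\overline\lambda,\beta>0$, depending only on $P$, $\mH$ and $\ell$, such that
\[
    E[R(\fn)]\le\exp(-\beta n)\qquad\text{for all }n\in\N\text{ and all }\lambda\in(0,\overline\lambda].
\]
In particular, \eqref{eq:goal} holds on the whole range of the Claim.
\end{theorem}

The next result, proved in Appendix \ref{app:necessary}, shows that both assumptions are forced.

\begin{theorem}\label{thm:necessary}
\textup{(a)} Suppose that $P$ satisfies the Delaigle--Hall condition and violates Assumption \ref{as:sep}. Then, for every $\mH$ and $\ell$ as in Section \ref{sec:pre} and every fixed $\lambda>0$,
\[
    \lim_{n\to\infty}\frac1n\log E\Big[R(\fn)-\inf_{f\in\mH}R(f)\Big]=0.
\]

\textup{(b)} Suppose that $\ell$ violates Assumption \ref{as:tail}. Then there are $\mX$, $\mH$ and $P$ satisfying Assumption \ref{as:sep} and all hypotheses of the Claim such that, for arbitrarily small fixed $\lambda>0$,
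\[
    \liminf_{n\to\infty}E\Big[R(\fn)-\inf_{f\in\mH}R(f)\Big]>0.
\]
\end{theorem}

Hence, for the logit loss and under the hypotheses of the Claim, its conclusion holds if and only if the supports are disjoint.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}\mbox{}

\textbf{Step (i): Choose the constants.}
The sets $S_1$ and $S_{-1}$ are disjoint and compact, so some continuous function equals $2y$ on $S_y$. By universality there is $g\in\mH$ with $yg\ge1$ on $S_y$ for $y=\pm1$. Put $G=\|g\|_\mH$ and
\[
    p(\delta)=\inf\big\{P(B(x;\delta)\times\{y\}):y=\pm1,\ x\in S_y\big\}.
\]
Then $p(\delta)>0$ for every $\delta>0$. Indeed, finitely many balls of radius $\delta/2$ centered in $S_y$ cover $S_y$, and each $B(x;\delta)$ with $x\in S_y$ contains one of them. Let $\delta_k=1/(2kG)$, take $m$ from Assumption \ref{as:tail} for $\varepsilon_k=p(\delta_k)/4$, and set
\[
    \overline\lambda=\frac{\ell(m)}{m^2G^2},\qquad\beta=\frac{p(\delta_m)}{8}.
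\]

\textbf{Step (ii): Compare $\fn$ with a multiple of $g$.}
Let $0<\lambda\le\overline\lambda$. By continuity there is $t\ge m$ with $\ell(t)=\lambda t^2G^2$. Almost surely $Y_ig(X_i)\ge1$ for all $i$, so
\[
    L_n(\fn)\le L_n(tg)\le\ell(t)+\lambda t^2G^2=2\ell(t)=2\lambda t^2G^2.
\]
Both terms of $L_n(\fn)$ are nonnegative. Therefore
\begin{align}
    \frac1n\sum_{i=1}^n\ell(Y_i\fn(X_i))\le2\ell(t)\qquad\text{and}\qquad\|\fn\|_\mH\le2tG. \label{eq:compare}
\end{align}

\textbf{Step (iii): Count the observations near a test point.}
Choose $k\le m$ with $\ell(t)\le\varepsilon_k\ell(t/k)$. Fix $y=\pm1$ and $x\in S_y$, and let $N$ be the number of indices $i$ with $Y_i=y$ and $X_i\in B(x;\delta_k)$. This is a binomial variable with mean $\nu\ge np(\delta_k)\ge8\beta n$.

Suppose that $y\fn(x)\le0$. By \eqref{eq:rkhs} and \eqref{eq:compare}, each of these $N$ observations has $Y_i\fn(X_i)\le2tG\delta_k=t/k$, and so incurs a loss of at least $\ell(t/k)$. The first bound in \eqref{eq:compare} gives
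\[
    N\le\frac{2n\,\ell(t)}{\ell(t/k)}\le2n\varepsilon_k\le\frac\nu2.
\]
Since $E[2^{-N}]=(1-\nu/(2n))^n\le e^{-\nu/2}$, Markov's inequality yields
\[
    \Pr(y\fn(x)\le0)\le\Pr(N\le\nu/2)\le(2/e)^{\nu/2}\le e^{-\nu/8}\le e^{-\beta n}.
\]
Integrating over $(x,y)$ with respect to $P$ proves the theorem. \qed

\begin{remark}[Source of the Simplification]
WI use entropy, chaining and peeling in order to bound $\|\fn\|_\mH$ by a constant. No such bound can hold uniformly as $\lambda\to0$, because \eqref{eq:rkhs} and \eqref{eq:compare} give $\ell(\|\fn\|_\mH)\le2\ell(t)\to0$. Nor is one needed. The bound on the slope and the target margin are both proportional to $t$, so $t$ cancels from the radius $\delta_k$.
\end{remark}

\section{Counterexample}\label{sec:counter}

We now show that the hypotheses of the Claim allow the supports to meet, and that no choice of $\lambda$ rescues it. The argument is the classical one of atoms missed by the sample, as in \citet{D82}.

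Let $Y$ be uniform on $\{-1,1\}$, and let $J$ be independent of $Y$ with $\Pr(J=k)=2^{-k}$ for $k\in\N$. Set
\[
    X=Ye_J/J,\qquad\mX=\{0\}\cup\{\pm e_k/k:k\in\N\},\qquad K(x,x')=\exp(-\|x-x'\|^2/2).
\]

\begin{proposition}\label{prop:counter}
This model satisfies all hypotheses of the Claim. For every loss, every $n\in\N$ and every $\lambda>0$, even one chosen from the data,
\[
    E\Big[R(\fn)-\inf_{f\in\mH}R(f)\Big]>\frac1{16n}.
\]
\end{proposition}

\begin{proof}
The set $\mX$ is compact and $\mN(\varepsilon,\mX)\le1+2/\varepsilon$, so the entropy bound holds with $V=2$ and $\gamma=1$. We have $K(x,x)=1$ and $\|K_x-K_{x'}\|_\mH^2=2-2K(x,x')\le\|x-x'\|^2$, which gives \eqref{eq:rkhs}. The Gaussian kernel is universal on every compact subset of a separable Hilbert space \citep[Theorem 2.2]{CS10}.

The covariance of $X$ has eigenfunctions $e_k$ and eigenvalues $2^{-k}/k^2$, so it is bounded and strictly positive definite. As $\langle\mu,e_k\rangle=2^{1-k}/k$, we obtain
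\[
    \psi_M=2\sum_{k=1}^Mke_k,\qquad s_M=4(1-2^{-M}),\qquad\langle X,\psi_M\rangle=2Y\mone\{J\le M\}.
\]
The last variable has variance at most $4\cdot2^{-M}$ given $Y$. Thus the Delaigle--Hall condition holds, and $\inf_{\mH}R=0$ by Lemma \ref{lem:DH}(b).

Choose $k$ with $2n\le2^k<4n$. With probability at least $1-n2^{-k}\ge1/2$, every $X_i$ is orthogonal to $e_k$. The function $\fn$ lies in the span of the $K_{X_i}$, since projecting onto this span preserves the values at the $X_i$ and strictly reduces the norm of any function outside it. On the above event, therefore, $\fn(e_k/k)=\fn(-e_k/k)$. These two points have opposite labels and mass $2^{-k-1}$ each, so $R(\fn)\ge2^{-k-1}>1/(8n)$.
\end{proof}

The proof uses no property of the loss beyond the existence of a minimizer in \eqref{eq:erm}. It is therefore unaffected by how the conflicting requirements on $\ell$ in WI are resolved. In this model $f^*(X)=-16Y$, so their hard-margin condition, that $|f^*(X)|$ is bounded away from zero, also holds. What fails is the continuity of $f^*$ at the point $0\in S_1\cap S_{-1}$.

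\section{Conclusion and Discussion}\label{sec:conclusion}

For perfectly classifiable data, the exponential bound for the RKHS classifier comes from the separation of the supports and the tail of the loss. Given these, it follows by counting the observations in one ball. The Delaigle--Hall condition makes the optimal error zero but does not give the rate.

Heavy tails were already known to prevent convergence to the maximum margin separator \citep{N19,B21}. Theorem \ref{thm:necessary}(b) shows that they can also leave a positive misclassification error at arbitrarily small $\lambda$. Finally, the proof of Theorem \ref{thm:main} works on any compact metric space. The infinite dimension of functional data enters only through the constants, in particular the small ball probability $p(\delta)$, which can make $\beta$ very small.

\begin{thebibliography}{99}

\bibitem[Buet-Golfouse(2021)]{B21}
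Buet-Golfouse, F. (2021). Narrow margins: classification, margins and fat tails. \textit{International Conference on Machine Learning}.

\bibitem[Cabannes and Vigogna(2023)]{CV23}
Cabannes, V. and Vigogna, S. (2023). A case of exponential convergence rates for SVM. \textit{International Conference on Artificial Intelligence and Statistics}. arXiv:2205.10055.

\bibitem[Christmann and Steinwart(2010)]{CS10}
Christmann, A. and Steinwart, I. (2010). Universal kernels on non-standard input spaces. \textit{Advances in Neural Information Processing Systems} 23, 406--414.

\bibitem[Delaigle and Hall(2012)]{DH12}
Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. \textit{Journal of the Royal Statistical Society, Series B} 74, 267--286.

\bibitem[Devroye(1982)]{D82}
Devroye, L. (1982). Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. \textit{IEEE Transactions on Pattern Analysis and Machine Intelligence} 4, 154--157.

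\bibitem[Koltchinskii and Beznosova(2005)]{KB05}
Koltchinskii, V. and Beznosova, O. (2005). Exponential convergence rates in classification. \textit{Conference on Learning Theory}, 295--307.

\bibitem[Nacson et al.(2019)]{N19}
Nacson, M. S., Lee, J. D., Gunasekar, S., Savarese, P. H. P., Srebro, N. and Soudry, D. (2019). Convergence of gradient descent on separable data. \textit{International Conference on Artificial Intelligence and Statistics}. arXiv:1803.01905.

\bibitem[Nitanda and Suzuki(2019)]{NS19}
Nitanda, A. and Suzuki, T. (2019). Stochastic gradient descent with exponential convergence rates of expected classification errors. \textit{International Conference on Artificial Intelligence and Statistics}. arXiv:1806.05438.

\bibitem[Pillaud-Vivien et al.(2018)]{PRB18}
Pillaud-Vivien, L., Rudi, A. and Bach, F. (2018). Exponential convergence of testing error for stochastic gradient methods. \textit{Conference on Learning Theory}. arXiv:1712.04755.

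\bibitem[Rosset et al.(2003)]{RZH03}
Rosset, S., Zhu, J. and Hastie, T. (2003). Margin maximizing loss functions. \textit{Advances in Neural Information Processing Systems} 16, 1237--1244.

\bibitem[Steinwart(2001)]{S01}
Steinwart, I. (2001). On the influence of the kernel on the consistency of support vector machines. \textit{Journal of Machine Learning Research} 2, 67--93.

\bibitem[Steinwart and Christmann(2008)]{SC08}
Steinwart, I. and Christmann, A. (2008). \textit{Support Vector Machines}. Springer.

\bibitem[Vigogna et al.(2022)]{VMDR22}
Vigogna, S., Meanti, G., De Vito, E. and Rosasco, L. (2022). Multiclass learning with margin: exponential rates with no bias-variance trade-off. \textit{International Conference on Machine Learning}. arXiv:2202.01773.

\bibitem[Wakayama and Imaizumi(2024)]{WI24}
Wakayama, T. and Imaizumi, M. (2024). Fast convergence on perfect classification for functional data. \textit{Statistica Sinica} 34, 1801--1819. Statements and numbering are taken from arXiv:2104.02978.

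\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:DH}}\label{app:DH}

\begin{proof}[Proof of Lemma \ref{lem:DH}]
For $h$ with $\langle\mu,h\rangle\ne0$, put $F(h)=E[\Var(\langle X,h\rangle\mid Y)]/\langle\mu,h\rangle^2$. The Delaigle--Hall condition says that $\mu\neq0$ and $F(\psi_M)\to0$.

(a) When $s_M>0$, the affine function $g_M(x)=\langle2x-\mu_+-\mu_-,\psi_M\rangle/s_M$ satisfies $E[g_M(X)\mid Y]=Y$. Hence $E[(g_M(X)-Y)^2]=4F(\psi_M)$, and the condition implies $g_M(X)\to Y$ in $L^2(P)$.

Conversely, suppose that $b_j+\langle X,h_j\rangle\to Y$ in $L^2(P)$. Then $\langle\mu,h_j\rangle\to2$ and the conditional variances tend to $0$, so $\mu\neq0$ and $\inf F=0$. The law of total variance gives
\[
    F(h)+w(1-w)=\frac{\Var\langle X,h\rangle}{\langle\mu,h\rangle^2}=\frac{\sum_j\theta_j\langle h,\phi_j\rangle^2}{\big(\sum_j\langle\mu,\phi_j\rangle\langle h,\phi_j\rangle\big)^2}.
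\]
At $h=\psi_M$ the right side equals $1/s_M$, so $s_M$ increases to a finite limit $s_\infty>0$. For every $h$ the right side is at least $1/s_\infty$, by the Cauchy--Schwarz inequality. Thus $F(\psi_M)\to\inf F=0$.

(b) By universality, choose $f_M\in\mH$ within $1/2$ of $g_M$ uniformly on $\mX$. Then $R(f_M)\le P(|g_M(X)-Y|\ge1/2)\to0$.

(c) Expanding the squares gives $f_M^*=-s_M^2g_M$. Along a subsequence, $g_M(X)\to Y$ almost surely. The continuous function in the hypothesis therefore equals $cY$ at $X$ almost surely, with $c=-s_\infty^2$ or $c=-1$. By continuity it equals $c$ on $S_1$ and $-c$ on $S_{-1}$, so these sets are disjoint.
\end{proof}

\section{Proof of Theorem \ref{thm:necessary}}\label{app:necessary}

\subsection{Additional Notation}
Put $a=-\ell'$. This function is nonincreasing and $1$-Lipschitz, takes values in $(0,1]$, and satisfies $\ell(t)=\int_t^\infty a(u)\,du$. The gradient of the objective in $\mH$ is
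\[
    \nabla L_n(f)=2\lambda f-\frac1n\sum_{i=1}^na(Y_if(X_i))Y_iK_{X_i}.
\]
Since $\|K_x\|_\mH\le1$, for all $f,h\in\mH$ the difference $v=\nabla L_n(f+h)-\nabla L_n(f)$ satisfies
\begin{align}
    \langle v,h\rangle_\mH\ge2\lambda\|h\|_\mH^2\qquad\text{and}\qquad\|v\|_\mH\le(1+2\lambda)\|h\|_\mH. \label{eq:convex}
\end{align}

\subsection{Supports That Meet}

\begin{proof}[Proof of Theorem \ref{thm:necessary}(a)]
Fix $\lambda>0$ and $x_0\in S_1\cap S_{-1}$. Then $q(\delta)=\min_yP(B(x_0;\delta)\times\{y\})$ is positive for all $\delta>0$, and $\kappa=\|K_{x_0}\|_\mH$ is positive by universality. Put
\[
    U=\sqrt{\ell(0)/\lambda},\qquad c=\kappa/(2+4\lambda),\qquad\rho=\lambda c\le\kappa/2.
\]
Comparison with $f=0$ shows that $\|\fn\|_\mH\le U$ for every sample.

Fix $\tau\in(0,1)$, and let $r$ be the least integer with $r\ge\tau n$. Consider two samples that share their last $n-r$ observations. Let their first $r$ observations be $(x_i^+,1)$ and $(x_i^-,-1)$ respectively, with all $x_i^\pm\in B(x_0;\rho)$. Denote the objectives by $L^\pm$ and the minimizers by $f_\pm$, and put $h=f_+-f_-$. Since $\nabla L^+(f_+)=0=\nabla L^-(f_-)$,
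\begin{align*}
    v:=\nabla L^+(f_+)-\nabla L^+(f_-)&=\nabla L^-(f_-)-\nabla L^+(f_-)\\
    &=\frac1n\sum_{i=1}^r\Big\{a(f_-(x_i^+))K_{x_i^+}+a(-f_-(x_i^-))K_{x_i^-}\Big\}.
\end{align*}
The coefficients of the kernel functions are positive, and their sum $\sigma$ is at least $2\tau a(U)$. By \eqref{eq:rkhs}, $\|v-\sigma K_{x_0}\|_\mH\le\sigma\rho$. Thus $\|v\|_\mH\ge\sigma\kappa/2$, and the second bound in \eqref{eq:convex} gives $\|h\|_\mH\ge c\sigma$. The first bound then gives
\[
    \sigma h(x_0)\ge\langle v,h\rangle_\mH-\sigma\rho\|h\|_\mH\ge\lambda\|h\|_\mH\big(2\|h\|_\mH-c\sigma\big)\ge\lambda c^2\sigma^2.
\]
So $h(x_0)\ge2\eta$, where $\eta=\lambda c^2\tau a(U)$ does not depend on $n$. It follows that $f_+(x_0)\ge\eta$ or $f_-(x_0)\le-\eta$. One of $f_\pm$ therefore has constant sign on $B(x_0;\eta/U)$, and
\[
    R(f_+)+R(f_-)\ge q(\eta/U).
\]

Now draw the shared observations from $P$, and the others from $P$ conditioned on $B(x_0;\rho)\times\{\pm1\}$, all independently. Each of the two samples has the law of an ordinary sample conditioned on an event of probability at least $q(\rho)^r$. Hence
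\[
    2E[R(\fn)]\ge q(\rho)^r\,E[R(f_+)+R(f_-)]\ge q(\rho)^{\tau n+1}q(\eta/U).
\]
This gives $\liminf_nn^{-1}\log E[R(\fn)]\ge\tau\log q(\rho)$. As $\rho$ does not depend on $\tau$, we may let $\tau\to0$. The bound $R\le1$ and Lemma \ref{lem:DH}(b) finish the proof.
\end{proof}

\subsection{Losses with Heavy Tails}

\begin{proof}[Proof of Theorem \ref{thm:necessary}(b)]
\textbf{(i) Choice of weights.}
Since Assumption \ref{as:tail} fails, there are positive numbers $\varepsilon_k$ and $t_j\ge j$ with $\ell(t_j)>\varepsilon_k\ell(t_j/k)$ whenever $k\le j$. Thus $D_k=\sup_j\ell(t_j/k)/\ell(t_j)$ is finite for each $k$. Choose positive probabilities $(\pi_k)_{k\in\N}$ with $\sum_{k\ge2}kD_{2k}\pi_k<\pi_1/2$. Then
\[
    \int_{t_j/2}^\infty\sum_{k\ge2}\pi_ka(u/k)\,du=\sum_{k\ge2}k\pi_k\,\ell\Big(\frac{t_j}{2k}\Big)<\frac{\pi_1\ell(t_j)}2=\int_{t_j/2}^\infty\pi_1a(2u)\,du.
\]
Consequently there are arbitrarily large $u>0$ with
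\begin{align}
    \sum_{k\ge2}\pi_ka(u/k)<\pi_1a(2u). \label{eq:heavy}
\end{align}
Fix such a $u$, and define $\lambda$ by $4\lambda u=\pi_1a(2u)$. As $\lambda\le1/(4u)$, these values of $\lambda$ are arbitrarily small.

\textbf{(ii) The model.}
Let $z_1=-e_1$ have label $1$, and let $z_k=(e_1+e_k)/k$ have label $-1$ for $k\ge2$. Give $z_k$ mass $\pi_k$, and set
\[
    \mX=\{0\}\cup\{z_k:k\in\N\},\qquad K(x,x')=(1+\langle x,x'\rangle)/2.
\]
The set $\mX$ is compact, $\mN(\varepsilon,\mX)\le1+2/\varepsilon$, and both \eqref{eq:rkhs} and Assumption \ref{as:sep} hold.

The space $\mH$ consists of the functions $b+\langle\cdot,h\rangle$. It contains the constants and the indicator $k\langle\cdot,e_k\rangle$ of each $z_k$ with $k\ge2$. Its uniform closure contains the indicator $-\langle\cdot,e_1\rangle+\sum_{k\ge2}\langle\cdot,e_k\rangle$ of $z_1$. These functions span a dense subspace of $C(\mX)$ because $z_k\to0$. So $K$ is universal.

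The covariance function is bounded, since the $z_k$ are uniformly bounded. If $\langle X,h\rangle$ is almost surely constant, the constant is $\lim_k\langle z_k,h\rangle=0$, and then $h=0$. So the covariance is strictly positive definite. Finally, $Y$ is a continuous function of $X$, hence a uniform limit of affine functions of $X$. By Lemma \ref{lem:DH}, the Delaigle--Hall condition holds and $\inf_\mH R=0$.

\textbf{(iii) The population minimizer makes an error.}
Let $f$ minimize $E[\ell(Yf(X))]+\lambda\|f\|_\mH^2$ over $\mH$. The stationarity equation $2\lambda f=E[a(Yf(X))YK_X]$ reads
\[
    f(x)=A_1(1+\langle z_1,x\rangle)-\sum_{k\ge2}A_k(1+\langle z_k,x\rangle),
\]
where $4\lambda A_1=\pi_1a(f(z_1))$ and $4\lambda A_k=\pi_ka(-f(z_k))$ for $k\ge2$. All $A_k$ are positive. For $j,k\ge2$ we have $\langle z_1,z_k\rangle=-1/k$ and $\langle z_j,z_k\rangle\ge0$, so
\[
    f(z_1)\le2A_1,\qquad f(z_k)\le f(0)-A_1/k\quad(k\ge2).
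\]
The first inequality gives $4\lambda A_1\ge\pi_1a(2A_1)$. By the definition of $\lambda$ and the monotonicity of $a$, this forces $A_1\ge u$.

Suppose that $f(0)\le0$. Then $A_1\le\sum_{k\ge2}A_k$, and $-f(z_k)\ge u/k$ for $k\ge2$. Hence
\[
    \pi_1a(2u)=4\lambda u\le4\lambda\sum_{k\ge2}A_k\le\sum_{k\ge2}\pi_ka(u/k),
\]
which contradicts \eqref{eq:heavy}. So $f(0)>0$, and by continuity $f(z_k)>0$ for some $k\ge2$.

\textbf{(iv) The error persists in the sample.}
We use the standard stability argument \citep[cf.][Chapter 5]{SC08}. The first bound in \eqref{eq:convex} gives $2\lambda\|\fn-f\|_\mH\le\|\nabla L_n(f)\|_\mH$. By stationarity, $\nabla L_n(f)$ is an average of $n$ independent centered elements of $\mH$, each of variance at most $1$. Thus $E\|\fn-f\|_\mH^2\le1/(4\lambda^2n)$, and $\Pr(\fn(z_k)>0)\to1$. Since $z_k$ has label $-1$, we conclude that $\liminf_nE[R(\fn)]\ge\pi_k>0$.
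\end{proof}

\end{document}
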